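# Markovian Coupling of the Square-Root Metropolis Walk at Constant Step Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bubley, Dyer and Jerrum proved by coupling that a Metropolis walk with a square-root acceptance rule samples from a convex body in polynomial time. Their argument needs very short steps, and its bound is far above those given by conductance. We ask how much of this loss is inherent in Markovian coupling. For a density $e^{-f}$ on $\mathbb R^n$ with $f$ convex and $\lambda$-Lipschitz, we construct a Markovian coupling of the same walk that works for steps as long as a small constant times $1/\lambda$, when $n$ is large and the other parameters are polynomially bounded. For a body between the unit ball and the ball of radius $R$, the bound falls from $O(n^5R^4\log n)$ steps to $O(n^3R^2)$. For an isotropic body, two walks started independently from equilibrium meet in $O(n^3\log n)$ steps, and no coupling of them, Markovian or not, is faster by more than a constant factor. This last result uses the recent proof of the Kannan–Lovász–Simonovits conjecture. For the associated speedy chain, which has no rejections, we prove corresponding upper bounds for every log-concave density and every step size.

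## 1 Introduction

Since the work of Dyer, Frieze and Kannan [10], random walks in convex bodies have been analysed mainly through isoperimetry. Bubley, Dyer and Jerrum [7] showed that coupling can also succeed. They replaced a body $K$ by the density $e^{-f_K}$, where $f_K$ is its gauge function, and accepted Gaussian steps with probability proportional to the *square root* of the density ratio. Two copies of this walk were then coupled by reflection. When $K$ lies between the unit ball and the ball of radius $R$, their proof requires a step length $r=O(1/(nR))$ and gives $O(n^5R^4\log n)$ steps. They identified the small value of $r$ as the main obstacle to progress.

There is a prior question: *how quickly can a Markovian coupling of this walk meet at all?* The mixing time need not be attainable. Kumar and Ramesh [18] showed that every Markovian coupling of a rapidly mixing chain on matchings can take exponential time.

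For the walk of [7], we show that the restriction on $r$ can be removed and that, for isotropic bodies and stationary starting points, a Markovian coupling is optimal up to a constant factor. We allow $r$ to be a small constant. This is the largest useful order, since the acceptance probability decays exponentially beyond it.

The proof separates where a walk moves from when it moves. Under the square-root rule, an accepted move is the endpoint of a diffusion with convex potentials, so accepted moves can be coupled by reflection at any step size. The difficulty lies in the steps at which only one walk moves. Each of these can add order $r^2$ to the squared distance, whereas reflection supplies variance of order $r^2/n$ per step. We show that such steps have average frequency $O(\lambda^2r^2/n)$. An average is not enough, because they might occur just when the walks are about to meet. We control this by time reversal and a potential function which holds a reserve against them.

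The closest earlier work is [7] itself. Reflection coupling of diffusions is due to Lindvall and Rogers [20]. For reflected Brownian motion in a convex body it gives bounds of the order of the squared diameter [6, 21]. The coupling theorems for Metropolis-adjusted chains in [4, 11] concern smooth potentials with strong convexity assumptions, and [24] studies couplings of random walk Metropolis through scaling limits. Our accepted move is the backward half-step of the proximal sampler, whose diffusion representation and contractivity are known [9]; see also [12, 23]. Counting only accepted moves is the "speedy walk" device of [15], and the square root of the distance as a potential comes from [7].

Our results concern coupling and the convergence of these particular walks. Annealing gives faster sampling algorithms; see, for example, [17].

We make no attempt to optimise constants. The letter $C$ denotes an absolute constant whose value may change, and $C_\varepsilon$ depends only on $\varepsilon$. Section 2 gives the definitions and states the results. Section 3 analyses the coupling from arbitrary starting points, using no isoperimetric inequality for the target. Section 4 improves the bounds for stationary starting points and proves the lower bound. Section 5 lists what remains open.

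## 2 Background and preliminaries

### 2.1 Log-concave densities and gauge functions

Throughout, $n\ge2$ and $F$ is a log-concave function on $\mathbb R^n$ with $0<\int F<\infty$. Let $\pi$ be the probability measure proportional to $F$, and put $G=\sqrt F$. We write $U$ for a standard Gaussian vector, $\gamma_t$ for the $N(0,tI)$ density, and $P_t$ for convolution with $\gamma_t$. The largest eigenvalue of the covariance matrix of a measure $\nu$ is $\Lambda(\nu)$. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm.

We use Prékopa's theorem that $P_tG$ is log-concave (see [5]), and three inequalities. If $\phi$ is $L$-Lipschitz, then [3]

$$\mathbf E\,e^{\phi(U)-\mathbf E\phi(U)}\le e^{L^2/2}.\tag{1}$$

If the density of a probability measure $\nu$ is a log-concave multiple of a translate of $\gamma_s$, then [5]

$$\operatorname{Var}_\nu\phi\le s\int|\nabla\phi|^2d\nu.\tag{2}$$

Finally, there is an absolute constant $\psi\ge1$ such that every log-concave probability measure satisfies

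$$\operatorname{Var}_\nu\phi\le\psi\,\Lambda(\nu)\int|\nabla\phi|^2d\nu.\tag{3}$$

This was conjectured in [14] and is Theorem 1.1 of Bizeul, Klartag and Lehec [2], who build on a criterion of Song and Zhang. We need it only for the results of section 4. Using Klartag's earlier bound $\psi=O(\log n)$ [16] instead would cost one more factor $\log n$ in the upper bounds there.

Let $B$ be the unit ball and let $K$ be a convex body with $B\subseteq K\subseteq RB$. Its gauge $f_K$ is convex and 1-Lipschitz. Since $e^{-f_K}=\int_0^\infty e^{-t}\mathbf 1_{tK}\,dt$, a point with density proportional to $e^{-f_K}$ is a uniform point of $K$ multiplied by an independent Gamma variable of shape $n+1$. Its mean norm is therefore at most $(n+1)R$. If $K$ is *isotropic*, meaning that its uniform measure has mean zero and covariance $I$, then $B\subseteq K$ [14] and the point has covariance $(n+1)(n+2)I$.

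### 2.2 The random walk

Fix $\sigma>0$, and write $h=\sigma^2$ and $r=\sigma\sqrt n$. For any $F$, the *speedy chain* has kernel

$$Q(x,dx')=\frac{\gamma_h(x'-x)G(x')}{P_hG(x)}\,dx'.$$

It is reversible with respect to the probability measure $\hat\pi\propto G\,P_hG$. When $F=\mathbf 1_K$, it takes a Gaussian step conditioned to land in $K$.

Now suppose that $F=e^{-f}$, where $f$ is convex and $\lambda$-Lipschitz, normalised so that $\min f=0$. Let $c\ge2$. By *the walk* we mean that of [7, section 2.5]. From $x$ it proposes $x'=x+\sigma U$, and accepts with probability

$$\sqrt{M(x'-x)F(x')/F(x)},\qquad M(z)=\exp(-\lambda\max\{cr,|z|\}).$$

It is reversible with respect to $\pi$. Considering whether $|U|\le\frac32\sqrt n$ shows that it moves with probability at most $e^{-\lambda r/4}+e^{-n/8}$. Thus nothing is gained by taking $r\gg1/\lambda$. Whenever we discuss the walk, we assume

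$$c\lambda r\le\beta,\tag{4}$$

where $\beta\le1/10$ is an absolute constant fixed in section 3.3.

Put

$$m=e^{-c\lambda r/2},\qquad u=\lambda^2h,\qquad a=m\,\frac{P_hG}{G},\qquad \kappa=P_hf-f,\qquad \eta=\frac\kappa2+\frac u4.$$

Convexity and the Lipschitz condition give $0\le\kappa\le\lambda r$. By Jensen's inequality and (1), $me^{-\kappa/2}\le a\le me^{-\kappa/2+u/8}$. Hence

$$\tfrac12\le a\le1,\qquad |a-m|\le\eta,\qquad \tfrac12\pi\le\hat\pi\le2\pi.\tag{5}$$

The *ideal walk* moves according to $Q(x,\cdot)$ with probability $a(x)$, and otherwise stays at $x$. It too is reversible with respect to $\pi$.

The walk is obtained from the ideal walk by cancelling a displacement $z$ with probability $1-\sqrt{M(z)}/m$, which vanishes for $|z|\le cr$. Let $t=(|U|-c\sqrt n)_+$. By (1), $\mathbf P(t>v)\le e^{-n/2-v^2/2}$ for $v\ge0$. So, from any point,

$$\mathbf P(\text{cancellation})\le\mathbf E\,(e^{\lambda\sigma t/2}-1)\le e^{-n/2}.\tag{6}$$

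### 2.3 Coupling

A coupling $(X_k,Y_k)$ is *Markovian* if it is a Markov chain and, given the current pair, each coordinate moves according to the prescribed kernel. In our couplings the coordinates stay together after the meeting time $\tau=\min\{k:X_k=Y_k\}$. The variation distance between their laws at step $k$ is then at most $\mathbf P(\tau>k)$.

**Theorem 1** *For every log-concave $F$ and every $\sigma>0$, the speedy chain has a Markovian coupling with the following properties.*

*(a) From any starting points $x,y$,*
$$\mathbf P(\tau>k)\le\frac{|x-y|}{\sigma\sqrt{2\pi k}}.$$

*(b) If $X_0$ and $Y_0$ each have law $\hat\pi$, with any joint law, then*
$$\mathbf P(\tau>k)\le C\sqrt{\frac{(1+\Lambda(\hat\pi)/\sigma^2)\ln n}{k}}.$$

**Theorem 2** *Let $f$ be convex and $\lambda$-Lipschitz, and assume (4). The walk has a Markovian coupling such that, for every $\varepsilon>0$,*
$$\mathbf P(\tau>k)\le\varepsilon+Cke^{-n/2}$$
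*in each of the following cases.*

*(a) The starting points are $x,y$, and $k\ge C_\varepsilon\rho^2/\sigma^2$, where $\rho=\int(|x-z|+|y-z|)\,\pi(dz)$.*

*(b) $X_0$ and $Y_0$ each have law $\pi$, with any joint law, and $k\ge C_\varepsilon\Lambda(\pi)\ln n/\sigma^2$.*

**Theorem 3** *Under the assumptions of Theorem 2, suppose that $\pi$ has covariance $\Lambda I$. Let $X_0,Y_0$ be independent with law $\pi$. Consider any joint process in which, given $(X_0,Y_0)$, each coordinate is a copy of the walk from its own starting point. If $k\le\Lambda\ln n/(20\sigma^2)$, then*
$$\mathbf P(X_k=Y_k)\le Cn^{-1/4}+Cke^{-n/2}.$$

The term $ke^{-n/2}$ is negligible when $k$ is polynomial in $n$. Taking $f=f_K$, $c=2$ and $r=\beta/2$ gives the bounds in the abstract. Walks started within distance $O(nR)$ of the origin meet in $O(n^3R^2)$ steps. For every isotropic body, the best meeting time from independent stationary points has order $n^3\log n$.

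Theorem 1 applies directly to $F=\mathbf 1_K$. Let $K$ be isotropic and $\sigma=1/n$. The surface area of $K$ is at most $n\operatorname{Vol}(K)$, so a Gaussian step from a uniform point leaves $K$ with probability at most $n\sigma/\sqrt{2\pi}<\frac12$. Hence $\hat\pi\le2\pi$ and $\Lambda(\hat\pi)\le2$, and stationary speedy chains meet in $O(n^2\log n)$ steps. In particular, the chain mixes in this time from most individual starting points. For comparison, the isoperimetric bound of [19] for the speedy ball walk holds from every point, but is $n^2D$ up to logarithms, where $D\ge\sqrt n$ is the diameter.

### 2.4 Technical results

**Lemma 1** *Let $f$ be convex and $\lambda$-Lipschitz, with $\min f=0$. Then*

*(i) $\pi(f>4n)\le e^{-n}$;*

*(ii) if $x'\sim Q(x,\cdot)$ and $f(y)\le4n$, then $\mathbf E|x'-y|^2\le|x-y|^2+6nh$;*

*(iii) $\int\eta\,d\pi\le u/2$;*

*(iv) $\Lambda(\pi)\ge\lambda^{-2}$, and $\int|x-z|\,\pi(dz)\ge n/\lambda$ for every $x$.*

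**Proof:** For (i), put the minimum of $f$ at the origin. Then $f(x/2)\le f(x)/2$, so $\int e^{f/2}d\pi\le2^n$. Apply Markov's inequality.

For (ii), integration by parts gives
$$\mathbf E\,(x'-y)\cdot\Big(\frac{x'-x}h+\frac{\nabla f(x')}2\Big)=n.$$
By convexity, $(x'-y)\cdot\nabla f(x')\ge f(x')-f(y)\ge-4n$. Now use $|x'-y|^2-|x-y|^2\le2(x'-y)\cdot(x'-x)$.

For (iii), we have $\kappa=\frac12\int_0^h\Delta P_tf\,dt$ and $\int\Delta P_tf\,d\pi=\int\nabla P_tf\cdot\nabla f\,d\pi\le\lambda^2$.

Part (iv) follows from $\int(z_i-x_i)\,\partial_if(z)\,\pi(dz)=1$, valid for every $x$ and $i$. □

**Lemma 2** *For every log-concave $F$ and every $h>0$, the spectrum of $Q$ on $L^2(\hat\pi)$ lies in $[0,1]$, and*
$$\langle\phi,(I-Q)\phi\rangle\le h\int|\nabla\phi|^2d\hat\pi.$$

**Proof:** The kernel $\gamma_h(x-x')$ is positive definite, so $Q\ge0$. Hence
$$\langle\phi,(I-Q)\phi\rangle\le\langle\phi,(I-Q^2)\phi\rangle=\int\operatorname{Var}_{Q(x,\cdot)}\phi\;\hat\pi(dx),$$
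and (2) applies. □

## 3 Analysis of the coupling

In 3.1 we construct the couplings. In 3.2 we limit how often one walk can move alone, and in 3.3 we show that this limit suffices for meeting. In 3.4 we treat arbitrary starting points.

### 3.1 Coupling the accepted moves

For $0\le t<h$, let $g_t=-\ln P_{h-t}G$. This function is smooth and convex, with $\nabla^2g_t\le I/(h-t)$. Given a standard Brownian motion $W$, solve

$$d\xi_t=dW_t-\nabla g_t(\xi_t)\,dt,\qquad\xi_0=x.\tag{7}$$

This is a Doob transform [12]. The law of $\xi$ is Wiener measure from $x$, weighted by $G(\xi_h)/P_hG(x)$. In particular, $\xi$ extends continuously to time $h$, and its endpoint $\Phi(x)=\xi_h$ has law $Q(x,\cdot)$. Since $\nabla g_t$ is monotone, two solutions driven by the same $W$ never move apart. Thus the random map $\Phi$ is 1-Lipschitz.

To couple moves from $x$ and $y$, let $\xi'$ solve (7) from $y$ with noise
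$$dW'_t=(I-2e_te_t^{\mathsf T})\,dW_t,\qquad e_t=\frac{\xi_t-\xi'_t}{|\xi_t-\xi'_t|},$$
until the paths meet. After that, use $dW'=dW$ and keep $e_t$ fixed. The process $W'$ is a Brownian motion, so $(x',y')=(\xi_h,\xi'_h)$ couples $Q(x,\cdot)$ and $Q(y,\cdot)$.

Let $\omega_t=\int_0^te_s\cdot dW_s$, a real Brownian motion. Before the paths meet, monotonicity gives
$$d|\xi_t-\xi'_t|\le2\,d\omega_t.\tag{8}$$
Moreover, $W'-W$ has total quadratic variation at most $4h$. Itô's formula and monotonicity therefore give, for every $z$,
$$\mathbf E|y'-\Phi(z)|^2\le|y-z|^2+4h.\tag{9}$$

**Proof of Theorem 1(a):** Repeat the construction with fresh noise at each step, and concatenate the processes $\omega$. By (8), the paths have met by the time $\omega$ reaches $-|x-y|/2$. By the reflection principle,
$$\mathbf P(\tau>k)\le\mathbf P\big(|\omega_{kh}|\le|x-y|/2\big)\le|x-y|/\sqrt{2\pi kh}.\qquad\square$$

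To couple two ideal walks at $(x,y)$, generate $(x',y')$ as above, together with an independent uniform variable $V\in[0,1]$. Move $x$ to $x'$ if $V\le a(x)$, and move $y$ to $y'$ if $V\le a(y)$. Both walks move with probability $p=\min\{a(x),a(y)\}\ge\frac12$. Exactly one moves, which we call a *solo move*, with probability
$$\mu=|a(x)-a(y)|\le\min\{\tfrac12,\ \eta(x)+\eta(y)\}.\tag{10}$$

The coupling of Theorem 2 is obtained by then deciding the cancellations with a second common uniform variable. By (6), it differs from the ideal coupling during $k$ steps with probability at most $2ke^{-n/2}$. It is therefore enough to analyse ideal walks.

### 3.2 Calmness of the walk

Let $H\ge1$. Call a finite sequence $(x_i)$ *$H$-calm* if $f(x_i)\le4n$ for every $i$, and
$$\sum_{i\in J}\eta(x_i)\le H+\frac{|J|}{60n}$$
for every interval $J$ of indices. The next proof is an exponential form of the forward–backward martingale argument of Lyons and Zheng [22].

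**Lemma 3** *Let $\alpha\ge1$ satisfy $\alpha\lambda r\le1/50$, and let $N\ge n$. A stationary ideal walk $X_0,\dots,X_N$ fails to be $H$-calm with probability at most*
$$C(N/n)e^{-\alpha(H-1)}+2Ne^{-n}.$$

**Proof:** Put $\theta=2\alpha$ and $\delta=f(x+\sigma U)-f(x)$, so that $\mathbf E\delta=\kappa(x)$. By (1) and Jensen's inequality,
$$
\begin{aligned}
\mathbf E_x\,e^{-\theta(f(X_1)-f(x))}-1&=m\,\mathbf E\big(e^{-(\theta+1/2)\delta}-e^{-\delta/2}\big)\\
&\le me^{-\kappa/2}\big(e^{-\theta\kappa+\theta^2u}-1\big)\\
&\le-\tfrac14\theta\kappa+2\theta^2u\ \le\ -\alpha\eta(x)+9\alpha^2u.
\end{aligned}
$$
Here we used $\theta\kappa\le\frac12$, $\theta^2u\le\frac14$ and $\frac12\le me^{-\kappa/2}\le1$. Iterating gives
$$\mathbf E\exp\Big(-\theta\big(f(X_{k+1})-f(X_0)\big)+\alpha\sum_{i=0}^k\eta(X_i)\Big)\le e^{9\alpha^2u(k+1)}.$$

By reversibility, the same bound holds with the sign of the first term changed and the sum taken from $1$ to $k+1$. The Cauchy–Schwarz inequality now eliminates $f$. Since $\eta\ge0$, we obtain
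$$\mathbf E\exp\Big(\alpha\sum_{i=1}^k\eta(X_i)\Big)\le e^{18\alpha^2uk}\qquad(k\ge1).$$

Divide time into blocks of $n$ indices. As $un=\lambda^2r^2$, the sum of $\eta$ over $j$ given consecutive blocks exceeds $H-1+j/60$ with probability at most
$$e^{-\alpha(H-1)}\exp\big(-\alpha j/60+18\alpha^2\lambda^2r^2j\big)\le e^{-\alpha(H-1)}e^{-j/120}.$$
Sum this over $j$ and over the first block. Every interval $J$ is covered by at most $|J|/n+2$ consecutive blocks, so outside these events the condition on $\eta$ holds. Lemma 1(i) deals with the condition on $f$. □

### 3.3 Making the random walks meet

**Lemma 4** *There is an absolute constant $C_1\ge1$, independent of $\beta$, with the following property. Start the coupled ideal walks at $x,y$. The probability that both $X_0,\dots,X_N$ and $Y_0,\dots,Y_N$ are $H$-calm, but $X_N\ne Y_N$, is at most*
$$\frac{10\,\big(|x-y|^{1/2}+r^{1/2}e^{C_1H}\big)}{(Nh)^{1/4}}.$$

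**Proof:** Let $\zeta$ be the first $k$ at which either $X_k=Y_k$, or one of the two sequences up to time $k$ is not $H$-calm. We must bound $\mathbf P(\zeta>N)$. Write $D_k=|X_k-Y_k|$, let $\mu_k$ be the probability of a solo move from $(X_k,Y_k)$, and put $s=12r^2H$. By (10), every interval $J\subseteq[0,\zeta)$ satisfies
$$6nh\sum_{i\in J}\mu_i\le s+h|J|/5.\tag{11}$$

*The potential.* Define a reserve $b_k$ by
$$b_0=2s,\qquad b_{k+1}=\min\{2s,\ b_k+h/5-6nh\mu_k\}.$$
Thus $b_{k+1}$ is known at time $k$. Applying (11) from the last time the reserve was full shows that $s\le b_k\le2s$ for $k\le\zeta$. Let $\Sigma_k=D_k^2+b_k$. Our potential is $\Sigma_k^{1/4}$.

Condition on the past at a time $k<\zeta$, and write $\omega=\omega_h$ for the Gaussian increment in the next step. Define
$$\Xi=b_{k+1}-b_k+\begin{cases}4D_k\omega+4\omega^2&\text{if both walks move},\\ D_{k+1}^2-D_k^2&\text{otherwise}.\end{cases}$$
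Then $\Sigma_{k+1}\le\Sigma_k+\Xi$ by (8). By Lemma 1(ii), the fall in the reserve pays for the solo moves:
$$\mathbf E\,\Xi\le(h/5-6nh\mu_k)+4hp+6nh\mu_k=h/5+4hp.\tag{12}$$
Concavity and Taylor's theorem give, for all $v>-1$,
$$(1+v)^{1/4}\le1+\tfrac14v-\tfrac1{12}v^2\,\mathbf 1\{|v|\le\tfrac1{20}\}.\tag{13}$$

Call the time $k$ *near* if $D_k^2<C_0s$, where $C_0$ is a large absolute constant. Suppose first that $k$ is not near. Let $\mathcal E$ be the event that both walks move and $|\omega|\le10\sigma$. Since $h\le s$, on $\mathcal E$ we have
$$|\Xi|\le s+40D_k\sigma+400h\le\Sigma_k/20.$$
On this event the odd part of $\Xi$, as a function of $\omega$, is $4D_k\omega$. It is orthogonal to the even part, so
$$\mathbf E(\Xi^2;\mathcal E)\ge16pD_k^2\,\mathbf E(\omega^2;|\omega|\le10\sigma)\ge15.6\,ph\Sigma_k$$
when $C_0$ is large enough. Take $v=\Xi/\Sigma_k$ in (13). Using (12) and $p\ge\frac12$,
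$$\mathbf E\,\Sigma_{k+1}^{1/4}-\Sigma_k^{1/4}\le h\Sigma_k^{-3/4}\big(\tfrac1{20}+p-1.3p\big)\le-\tfrac1{10}h\Sigma_k^{-3/4}.$$
At a near time we discard the last term of (13) and use $\Sigma_k\ge s$. In both cases,
$$\mathbf E\,\Sigma_{k+1}^{1/4}\le\Sigma_k^{1/4}-\tfrac1{10}h\Sigma_k^{-3/4}+2hs^{-3/4}\,\mathbf 1\{k\text{ is near}\}.\tag{14}$$

*The number of near times.* Let $\ell=\lceil16C_0s/h\rceil$, and condition on a near time $k<\zeta$. Let $\mathbf P^*$ be the law obtained by conditioning each subsequent transition not to be a solo move. Under $\mathbf P^*$, the joint moves form the coupled speedy chain, and each step is a joint move with probability at least $\frac12$.

By Chebyshev's inequality, the next $\ell$ steps contain at least $\ell/4$ joint moves with probability at least $\frac34$. By Theorem 1(a), that many joint moves produce a meeting with probability at least $\frac34$. Hence $\mathbf P^*(\zeta\le k+\ell)\ge\frac12$. Undoing the conditioning,
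$$\mathbf P(\zeta\le k+\ell)\ge\mathbf E^*\Big(\prod_{k\le i<\zeta}(1-\mu_i);\ \zeta\le k+\ell\Big)\ge\tfrac12e^{-CH}.$$
The last step uses $1-\mu_i\ge e^{-2\mu_i}$, (11) and $\ell\le CnH$. Considering near times at least $\ell$ apart, we see that the expected number of near times before $\zeta$ is at most $2\ell e^{CH}$.

*Stopping.* Let $\theta$ be the least of $\zeta$, $N$, and the first time that $\Sigma_k\ge Nh$. Summing (14),
$$\mathbf E\Big(\Sigma_\theta^{1/4}+\frac h{10}\sum_{k<\theta}\Sigma_k^{-3/4}\Big)\le\Sigma_0^{1/4}+Cs^{1/4}e^{CH}\le|x-y|^{1/2}+r^{1/2}e^{C_1H}.$$
If $\zeta>N$, then either $\Sigma_\theta\ge Nh$, or the sum has $N$ terms, each exceeding $(Nh)^{-3/4}$. In either case the quantity in parentheses is at least $(Nh)^{1/4}/10$. Markov's inequality completes the proof. □

We now fix $\alpha=16C_1$ and $\beta=1/(25\alpha)$, so that (4) implies the hypothesis of Lemma 3. For $N\ge n$, put
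$$H_N=1+\frac{\ln(N/n)}{8C_1}.$$
A stationary ideal walk of $2N$ steps then fails to be $H_N$-calm with probability at most
$$Cn/N+CNe^{-n}.\tag{15}$$
With $H=H_N$, the bound of Lemma 4 becomes
$$10\Big(\frac{|x-y|^2}{Nh}\Big)^{1/4}+C\Big(\frac nN\Big)^{1/8}.\tag{16}$$

### 3.4 Arbitrary starting points

Lemma 3 concerns a stationary walk. The coupling of the speedy chain lets us apply it from any start.

**Proof of Theorem 2(a):** Let $L$ be a large integer, $j=\lceil L\rho^2/h\rceil$ and $N=L^2j$. By Lemma 1(iv), $\rho\ge r$, so $j\ge Ln$.

By Theorem 1(a) and (5), the position of $X$ after its $j$th move has law within variation distance $L^{-1/2}$ of $\hat\pi\le2\pi$. So any event concerning the walk from that move onwards has probability at most $L^{-1/2}$ plus twice its stationary probability. The $j$th move occurs by step $4j$, except with probability at most $1/j$.

Apply (15) to the $2N$ steps following this move. Apply Markov's inequality to the sum of the distances from $x$ over the first $5j$ of them. We find that, except with probability $CL^{-1/2}+CNe^{-n}$, the sequence $X_{4j},\dots,X_{5j+N}$ is $H_N$-calm and
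$$\sum_{k=4j}^{5j-1}|X_k-x|\le5jL\rho.$$
The same holds for $Y$ and $y$. Since $|x-y|\le\rho$, there is then a time $k\in[4j,5j)$ with $|X_k-Y_k|\le11L\rho$.

Apply (16) from the first such time. This gives
$$\mathbf P(\tau>5j+N)\le CL^{-1/4}+CNe^{-n}.$$
Choose $L$ according to $\varepsilon$, and allow for cancellations by (6). □

## 4 Improvements

So far we have used only that convexity does not drive the walks apart. We now measure how strongly it draws them together. This replaces $\rho^2$ by $\Lambda\ln n$, a saving of order $n/\ln n$ in isotropic position.

### 4.1 Contraction under common noise

Estimates for common noise often use the least eigenvalue of the Hessian along the path; see [8]. That eigenvalue may vanish everywhere, so we work with the whole matrix. There is a further complication: the potential $g_t$ driving (7) is only part of the potential of the law of $\xi_t$. The next lemma recovers the missing part. Its quadratic form is that of Helffer and Sjöstrand [13], and (18) is a variational bound of the kind introduced in [1].

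**Lemma 5** *Let $g$ be smooth and convex, with bounded derivatives of each order at least two, and with $e^{-g}$ integrable. For $s>0$, let $\nu$ be the probability measure proportional to $e^{-g}P_se^{-g}$. Every smooth bounded vector field $w$ with bounded derivatives satisfies*
$$\int|w|^2d\nu\le8\psi\Lambda(\nu)\,\mathcal D(w),\qquad\mathcal D(w)=\int\big(\|\nabla w\|^2+w^{\mathsf T}\nabla^2g\,w\big)\,d\nu.$$

**Proof:** For each of the probability densities $e^{-\Psi}$ used below, put $\delta w=w\cdot\nabla\Psi-\operatorname{div}w$. Integration by parts gives, for any vector $v$,
$$
\begin{gathered}
v\cdot\mathbf Ew=\operatorname{Cov}(v\cdot z,\ \delta w(z)),\\
\mathbf E(\delta w)^2=\mathbf E\big(\operatorname{tr}((\nabla w)^2)+w^{\mathsf T}\nabla^2\Psi\,w\big)\le\mathbf E\big(\|\nabla w\|^2+w^{\mathsf T}\nabla^2\Psi\,w\big).
\end{gathered}\tag{17}
$$
Let $\bar g=-\ln P_se^{-g}$, so that $\nu\propto e^{-g-\bar g}$. Bound the mean of $w$ by (17), and its variance by (3). This yields
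$$\int|w|^2d\nu\le2\psi\Lambda(\nu)\Big(\mathcal D(w)+\int w^{\mathsf T}\nabla^2\bar g\,w\,d\nu\Big).$$
It remains to bound the last integral by $3\mathcal D(w)$.

Let $\nu_x(dz)\propto\gamma_s(z-x)e^{-g(z)}dz$. Differentiating $\bar g$ gives
$$v^{\mathsf T}\nabla^2\bar g(x)\,v=\frac{|v|^2}s-\frac{\operatorname{Var}_{\nu_x}(v\cdot z)}{s^2}.$$
By (17) for $\nu_x$,
$$\frac2s\,v\cdot\int w\,d\nu_x\le\frac{\operatorname{Var}_{\nu_x}(v\cdot z)}{s^2}+\int\Big(\|\nabla w\|^2+w^{\mathsf T}\nabla^2g\,w+\frac{|w|^2}s\Big)d\nu_x.$$
Together these give
$$v^{\mathsf T}\nabla^2\bar g(x)\,v\le\int\Big(\frac{|v-w|^2}s+\|\nabla w\|^2+w^{\mathsf T}\nabla^2g\,w\Big)d\nu_x.\tag{18}$$

Take $v=w(x)$ and integrate against $\nu(dx)$. The kernel $\nu_x$ is a speedy chain with stationary law $\nu$, so the last two terms contribute $\mathcal D(w)$. By Lemma 2, applied to each coordinate of $w$, the first contributes at most $2\int\|\nabla w\|^2d\nu$. □

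Let $\Phi_k$ be the composition of $k$ independent copies of $\Phi$, and put $S=\psi(\Lambda(\hat\pi)+h)$.

**Lemma 6** *Let $F$ be any log-concave density and $\sigma>0$. If the pair $(X_0,Y_0)$ is independent of $\Phi_k$, and each coordinate has law at most $2\hat\pi$, then*
$$\mathbf E|\Phi_k(X_0)-\Phi_k(Y_0)|^2\le16Sn\,e^{-kh/(32S)}.$$

**Proof:** Comparing both points with a third, drawn independently from $\hat\pi$, shows that it suffices to prove
$$\iint\mathbf E|\Phi_k(x)-\Phi_k(y)|^2\,\hat\pi(dx)\,\hat\pi(dy)\le2Sn\,e^{-kh/(32S)}.\tag{19}$$

First replace $G$ by $P_\epsilon G$, where $\epsilon>0$. The derivatives of $g_t$ of each order at least two are then bounded uniformly in $t\in[0,h]$. Indeed, they are expressed through cumulants of measures satisfying (2) with $\epsilon\le s\le h+\epsilon$. Extend $g_t$ periodically in $t$. The flow of (7) up to time $T=kh$ is now smooth in space, with bounded derivatives.

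Start $\xi$ from $\hat\pi$. At time $t\in[0,h]$ within any step, its law is the log-concave measure
$$\nu_t\propto P_tG\cdot P_{h-t}G.$$
Given its endpoints, the path during a step is a Brownian bridge, and both endpoints have law $\hat\pi$. Hence $\Lambda(\nu_t)\le\Lambda(\hat\pi)+h/4$, and $\psi\Lambda(\nu_t)\le S$.

Let $J$ be the Jacobian of the flow from time $t$ to time $T$, and put $\Theta_t(x)=\mathbf E(J^{\mathsf T}J\mid\xi_t=x)$. Then $\Theta_T=I$, and within each step $\Theta$ satisfies the backward equation
$$\big(\partial_t+\tfrac12\Delta-\nabla g_t\cdot\nabla\big)\Theta=\nabla^2g_t\,\Theta+\Theta\,\nabla^2g_t.$$
By Itô's formula, $q(t)=\mathbf E\|\Theta_t(\xi_t)\|^2$ satisfies
$$q'(t)=\int\Big(\sum_i\|\partial_i\Theta\|^2+4\operatorname{tr}\big(\Theta\,\nabla^2g_t\,\Theta\big)\Big)d\nu_t\ge0.$$

For $h/2<t<h$ we have $P_tG=P_{2t-h}e^{-g_t}$. So Lemma 5 applies to each column of $\Theta$, and gives $q'\ge q/(8S)$ during the second half of every step. Since $q(T)=n$, it follows that $q(0)\le ne^{-kh/(16S)}$. Therefore
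$$\int\mathbf E\|\nabla\Phi_k\|^2d\hat\pi=\int\operatorname{tr}\Theta_0\,d\hat\pi\le\sqrt{n\,q(0)}\le ne^{-kh/(32S)}.$$
Applying (3) to the coordinates of $\Phi_k$ proves (19) for $P_\epsilon G$.

Finally let $\epsilon\to0$, keeping the same Brownian motion. Solutions of (7) converge at every $t<h$, because the drifts converge locally uniformly and are uniformly Lipschitz on $[0,t]$. Their path laws on $[0,h]$ converge in variation distance, by the formula for the Doob weight. Hence their endpoints converge in probability. The maps are 1-Lipschitz, so their $k$-fold compositions converge too. The stationary densities and their covariances converge by dominated convergence, since $G$ decays exponentially. Fatou's lemma gives (19) in general. □

**Proof of Theorem 1(b):** Let $k_0=\lceil32S\ln n/h\rceil$. In the reflection coupling, $X_k=\Phi_k(X_0)$. Iterating (9) gives $\mathbf E|Y_k-\Phi_k(Y_0)|^2\le4kh$. Lemma 6 now shows that $\mathbf E|X_{k_0}-Y_{k_0}|\le C\sqrt{S\ln n}$. For $k\ge2k_0$, apply part (a) from time $k_0$. For smaller $k$, the claim is trivial if $C$ is large enough. □

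### 4.2 Restoring the rejections

Return to the coupled ideal walks, with $X_0$ and $Y_0$ each of law $\pi$. Define auxiliary processes $\tilde X,\tilde Y$ with the same starting points. At each step, both apply that step's map $\Phi$ if $V\le m$, and otherwise both stay still. Their number of moves in $k$ steps is binomial with parameters $k$ and $m$. It is independent of the starting points and of the Brownian motions.

**Lemma 7** *There is an event $\mathcal E$, of probability at least $1-10ke^{-n}$, such that*
$$\mathbf E\big(|X_k-\tilde X_k|^2;\mathcal E\big)\le5kh,\qquad\mathbf E\big(|Y_k-\tilde Y_k|^2;\mathcal E\big)\le5kh.$$

**Proof:** Let $\mathcal E$ be the event that $f\le4n$ along all four processes before time $k$. By (5), the auxiliary processes always have laws at most $2\hat\pi\le4\pi$. So Lemma 1(i) gives the bound on $\mathbf P(\mathcal E)$.

Stop the processes when this condition first fails. If $Y$ and $\tilde Y$ both move, their squared distance increases in mean by at most $4h$, by (9). Exactly one of them moves at time $i$ with probability $|a(Y_i)-m|\le\eta(Y_i)$. The mean increase is then at most $6nh$, by Lemma 1(ii). By Lemma 1(iii), the expected increase per step is at most $4h+3nhu\le5h$. The same argument applies to $X$. □

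**Proof of Theorem 2(b):** By (4), (5) and Lemma 1(iv), $r^2\le S\le3\psi\Lambda(\pi)$. Let $k_0=\lceil64S\ln n/h\rceil$, so that $k_0\ge n$. Average Lemma 6 over the binomial number of moves. Since $m\ge0.9$ and $h\le S$,
$$\mathbf E|\tilde X_{k_0}-\tilde Y_{k_0}|^2\le16Sn\,e^{-k_0h/(64S)}\le16S.$$

Let $L$ be a large integer. By Lemma 7,
$$|X_{k_0}-Y_{k_0}|\le L\sqrt{k_0h},$$
except with probability $CL^{-2}+Ck_0e^{-n}$. Both walks are stationary, so we may apply (15) and (16) from time $k_0$, with $N=L^3k_0$. We obtain
$$\mathbf P(\tau>k_0+N)\le CL^{-1/4}+CNe^{-n}.$$
Choose $L$ according to $\varepsilon$, and use (6). □

### 4.3 No coupling is faster

We show that, for the stated number of steps, a walk remains visibly correlated with its own starting point.

**Proof of Theorem 3:** Place the origin at the mean of $\hat\pi$. By (5), the covariance of $\hat\pi$ lies between $\frac12\Lambda I$ and $2\Lambda I$, and $\int zz^{\mathsf T}d\pi\le4\Lambda I$. Also $h\le\Lambda/4$, by (4) and Lemma 1(iv).

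Let $z\sim\hat\pi$ and $j\le k$. Apply Lemma 2 to each coordinate function, and then Jensen's inequality to its spectral measure. This gives
$$\mathbf E\,z\cdot\Phi_j(z)\ge\tfrac12n\Lambda(1-2h/\Lambda)^j\ge\tfrac12\Lambda n^{4/5}.$$

Since $\Phi$ is 1-Lipschitz, $Q$ does not increase Lipschitz constants. Applying (2) at each step shows that, given $z$, the variance of $z\cdot\Phi_j(z)$ is at most $jh|z|^2$. Its conditional mean is $z\cdot v(z)$, where $v(z)=\mathbf E(\Phi_j(z)\mid z)$ is 1-Lipschitz. This function has gradient of norm at most $|z|+|v(z)|$, and $\mathbf E|v(z)|^2\le\mathbf E|z|^2$. By (3),
$$\operatorname{Var}\big(z\cdot\Phi_j(z)\big)\le Cn\Lambda^2\ln n.$$

Use Chebyshev's inequality and $\pi\le2\hat\pi$, and average over the number $j$ of auxiliary moves. We find that $X_0\cdot\tilde X_k\ge\frac14\Lambda n^{4/5}$, except with probability $Cn^{-1/4}$. By Lemma 7,
$$\mathbf E\big(|X_0|\,|X_k-\tilde X_k|;\mathcal E\big)\le\sqrt{4n\Lambda\cdot5kh}\le\Lambda\sqrt{n\ln n}.$$
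Allowing for cancellations, the walk therefore satisfies
$$\mathbf P\big(X_0\cdot X_k<\tfrac18\Lambda n^{4/5}\big)\le Cn^{-1/4}+Cke^{-n/2}.$$

This concerns only the law of $(X_0,X_k)$, so it holds under any coupling. On the other hand, $Y_k$ has law $\pi$ and is independent of $X_0$. Thus $\mathbf E(X_0\cdot Y_k)^2\le16n\Lambda^2$, and
$$\mathbf P\big(X_0\cdot Y_k\ge\tfrac18\Lambda n^{4/5}\big)\le Cn^{-3/5}.$$
If $X_k=Y_k$, one of these two events occurs. □

## 5 Conclusions

The short steps in [7] are not forced by Markovian coupling. The same walk can be coupled with steps of order $1/\lambda$. For isotropic targets and independent stationary starting points, the resulting meeting time has the best possible order. The square-root rule is used twice: it makes an accepted move a Doob transform with convex potentials, and it makes the probability of moving constant up to an error whose mean is of second order in $\sigma$.

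Three questions remain. Our bound from arbitrary starting points is of the order of the squared radius, and we do not know whether this coupling attains the worst-case mixing time. We have not treated the usual Metropolis rule, which lacks both of the properties just mentioned. Finally, the milder multiplier of [7, section 4.2] would let the walk move with $r\gg1/\lambda$. Theorem 1 still applies to the speedy chain in that range, but solo moves may then be too frequent for the argument of section 3.3.
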